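# Sharp Error Amplification for Projected Markov Chain Equations on Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Bertsekas found the exact factor by which a projected linear equation can amplify the distance from the solution to the approximation subspace. We determine how large this factor can be when the subspace is generic. Consider an $n$-state Markov chain with discount $\alpha$, and project with respect to an invariant distribution. Draw the subspace uniformly in the corresponding inner product, with dimension uniform in $[K,2K)$. Put $\Gamma=K/((1-\alpha)n)$ and assume $6(1+\log^+\Gamma)\le K\le n/6$.

For the worst chain, the typical factor has order $(1-\alpha)^{-1/2}$ if $\Gamma\le1$, and order $\sqrt{n/K}\,(1+\log\Gamma)$ if $\Gamma\ge1$. Thus, at a fixed ratio $K/n$, the square root of the horizon improves to its logarithm, and no further. The upper bound needs neither reversibility nor mixing. It fails for general contractions and for a single prescribed dimension.

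## 1. Introduction

### 1.1 Projected Equations and Two Known Bounds

Let $x^*$ and $\bar x$ solve, respectively,
$$x=Ax+b,\qquad x=\Pi(Ax+b).$$
Here $\Pi$ projects on a subspace $S\subset\Re^n$ in the Euclidean norm $\|\cdot\|_\xi$ with positive weights $\xi$. If $\|A\|_\xi\le\alpha<1$, the standard bound [1, 2] is
$$\|x^*-\bar x\|_\xi\le(1-\alpha^2)^{-1/2}\,\|x^*-\Pi x^*\|_\xi. \tag{1}$$
Yu and Bertsekas [1, Theorem 2] replace its constant by
$$\kappa(S)=\sqrt{1+\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|_\xi^2}. \tag{2}$$
This is the least constant valid for all $b$. It never exceeds the constant in (1), and the two agree for specially chosen subspaces. We ask how large an improvement is guaranteed when the subspace is not specially chosen.

**Assumption 1.** The matrix $A$ is entrywise nonnegative, $A\mathbf 1\le\alpha\mathbf 1$, and $\xi'A\le\alpha\xi'$, where $0<\alpha<1$.

The main example is $A=\alpha P$, with $P$ stochastic and $\xi$ invariant. By Cauchy–Schwarz, Assumption 1 implies $\|A\|_\xi\le\alpha$.

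### 1.2 The Form of the New Bounds

Let $g_1,g_2,\dots$ be independent vectors with independent entries $g_j(i)\sim N(0,1/\xi_i)$. Then $S_k=\operatorname{span}(g_1,\dots,g_k)$ is uniformly distributed with respect to the $\xi$-inner product. For an integer $K$, define
$$\delta=1-\alpha,\qquad \Gamma=\frac K{\delta n},\qquad \Lambda=1+\log^+\Gamma,\qquad \Psi=\Lambda\min\Big\{\delta^{-1/2},\sqrt{n/K}\Big\}.$$
For $6\Lambda\le K\le n/6$, we prove two matching results.

- For some reversible chain, $\kappa(S_k)$ is typically at least of order $\Psi$ at every $k\in[K,2K)$ (Theorem 1).
- Under Assumption 1, $\kappa(S_k)$ is typically at most of order $\Psi$ when $k$ is uniform in $[K,2K)$ (Theorem 2).

Up to constants, the guaranteed gain of (2) over (1) therefore depends only on $\Gamma$. There is none for $\Gamma\le1$, and it is $\sqrt\Gamma/(1+\log\Gamma)$ for $\Gamma\ge1$. Theorem 3 gives a weaker bound, still polylogarithmic in the horizon, for Gaussian perturbations of arbitrary subspaces.

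### 1.3 Earlier Work

Scherrer [3] identified (2) with the norm of an oblique projection and studied it numerically on random subspaces. Mou, Pananjady and Wainwright [4] and Amortila, Jiang and Szepesvári [5] proved that related factors are unavoidable for all estimators in their observation models. Their hard instances choose the dynamics and the subspace together. The analyses of least squares temporal difference methods with random projections [6, 7] retain a contraction factor that is polynomial in the horizon.

We know of no earlier logarithmic bound for generic subspaces, or of a matching example. The tools that we borrow are credited where they appear.

## 2. Error Analysis for Random Subspaces

### 2.1 Motivation and Notation

Suppose that $I-A$ is symmetric. A random $k$-dimensional subspace has a large factor when the spectrum drops steeply near its $k$th eigenvalue. The total drop on a logarithmic scale is at most $\log(2/\delta)$, so steep drops cannot occur at most values of $k$.

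Without symmetry, two different quadratic forms enter the argument. For a general contraction they can be far apart. We show that nonnegativity makes their principal minors comparable, and that this is enough.

Change coordinates by $x\mapsto\Xi^{1/2}x$, where $\Xi=\operatorname{diag}(\xi)$. The norm becomes the ordinary Euclidean norm, and the $g_j$ become standard Gaussian vectors. In these coordinates put
$$L=I-A,\qquad H=\tfrac12(L+L'),\qquad H_+=L'H^{-1}L.$$
This pair of forms is classical; see Mathias [9]. We have $\delta I\preceq H\preceq2I$. Also $H_+\succeq H$, since $H_+=H+(L-H)'H^{-1}(L-H)$.

For $Y\succeq0$, write $\|x\|_Y^2=x'Yx$. Its eigenvalues are $\lambda_1(Y)\ge\lambda_2(Y)\ge\cdots$, and $\tau_q(Y)=\sum_{j>q}\lambda_j(Y)$. Define the positive semidefinite matrix $Y/S$ by
$$x'(Y/S)x=\min_{z\in S}\|x-z\|_Y^2.$$
It increases with $Y$, decreases with $S$, and satisfies $(Y/S)/\tilde S=Y/(S+\tilde S)$.

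The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change from line to line.

### 2.2 Technical Lemmas

If the columns of $\Phi$ form a basis of $S$, then $\bar x=Qx^*$, where
$$Q=\Phi(\Phi'L\Phi)^{-1}\Phi'L.$$
The first lemma uses only $\|A\|<1$. Part (a) is from [3], and part (b) is a form of Céa's argument.

**Lemma 1.**

(a) $\kappa(S)=\|Q\|$.

(b) $\|Qx-z\|_H\le\|x-z\|_{H_+}$ for all $x\in\Re^n$ and $z\in S$.

(c) $\kappa(S)\ge\|L'x\|/\|\Pi L'x\|$ for all nonzero $x\in S$.

*Proof.* The map $Q$ is the identity on $S$ and equals $-(I-\Pi A)^{-1}\Pi A$ on $S^\perp$. This gives (a).

For (b), let $v=Qx-z\in S$. Since $L(x-Qx)\perp S$,
$$\|v\|_H^2=v'Lv=v'L(x-z)\le\|v\|_H\|x-z\|_{H_+}.$$

For (c), the same orthogonality shows that $y=L'x$ satisfies $y=Q'y=Q'\Pi y$. ∎

The next lemma is where nonnegativity is used. Inequality (3) and the closure property in its proof are familiar from work on Eulerian Laplacians [10].

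**Lemma 2.** Under Assumption 1, $H_+\preceq2I$, and every index set $J$ satisfies
$$\det (H_+)_{JJ}\le4^{|J|}\det H_{JJ}.$$

*Proof.* Let $\mathcal D$ be the class of matrices with nonpositive off-diagonal entries, positive row sums and positive column sums. In the original coordinates, $\Xi(I-A)\in\mathcal D$. The matrix $L$ is obtained from it by a diagonal congruence, which preserves the ratio of the two minors.

So let $N\in\mathcal D$ have diagonal part $D$ and symmetric part $N_s$. By diagonal dominance, $N_s\succ0$. Put $N_+=N'N_s^{-1}N$.

The matrix $D-N$ is nonnegative, and its $i$th row and column sums are at most $D_{ii}$. By Cauchy–Schwarz, $T=D^{-1/2}(D-N)D^{-1/2}$ has norm at most one. Hence $(I-T)(I-T)'\preceq2I-T-T'$, that is, $ND^{-1}N'\preceq2N_s$. Equivalently,
$$N_+\preceq2D. \tag{3}$$
Since $L_{ii}\le1$, this proves the first claim.

The class $\mathcal D$ is closed under principal submatrices. It is also closed under Schur complements. Indeed, eliminating index $i$ preserves the off-diagonal signs and changes the row sum $r_j$ to $r_j-N_{ji}r_i/N_{ii}\ge r_j$. Column sums behave in the same way.

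Let $\Sigma$ be the Schur complement of $N_{JJ}$. We have $N_+^{-1}=(N^{-1})_s$, and the block of $N^{-1}$ on $J^c$ is $\Sigma^{-1}$. Jacobi's complementary minor identity gives
$$\det(N_+)_{JJ}=\frac{(\det N)^2}{\det N_s}\cdot\frac{\det\Sigma_s}{(\det\Sigma)^2}=(\det N_{JJ})^2\,\frac{\det\Sigma_s}{\det N_s}. \tag{4}$$
Empty determinants are taken to be one.

For $J=\{i\}$, (3) and (4) give $N_{ii}\det\Sigma_s\le2\det N_s$. Eliminating the indices of a general $J$ one at a time yields
$$\det N_{JJ}\,\det\Sigma_s\le2^{|J|}\det N_s. \tag{5}$$
By (4), $\det(N_+)_{JJ}\le2^{|J|}\det N_{JJ}$. Finally, apply (5) to the matrix $N_{JJ}$, eliminating all its indices, to obtain $\det N_{JJ}\le2^{|J|}\det(N_s)_{JJ}$. ∎

We now collect the Gaussian estimates. Part (b) below is Theorems 10.5 and 10.6 of Halko, Martinsson and Tropp [8], applied to $Y^{1/2}$. The first argument in (a) follows [11, 12].

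**Lemma 3.**

(a) Let $Z$ be $N\times(N+p)$, with $p\ge1$ and independent Gaussian entries of variance one and arbitrary means. Then
$$\mathbb E\|Z^\dagger\|\le C\sqrt{N+p}\,/p.$$
If the means vanish and $N\ge2$, the least singular value satisfies
$$\mathbb E\,s_{\min}(Z)^2\le\frac{(p+1)(p+2)}{N+p+1}.$$

(b) Let $Y\succeq0$, and let $S$ be spanned by $q+p\le n$ independent standard Gaussian vectors, where $q,p\ge2$. Then
$$\mathbb E\sqrt{\operatorname{tr}(Y/S)}\le\sqrt{\Big(1+\frac q{p-1}\Big)\tau_q(Y)},$$
$$\mathbb E\sqrt{\|Y/S\|}\le\Big(1+\sqrt{\frac q{p-1}}\Big)\sqrt{\lambda_{q+1}(Y)}+\frac{e\sqrt{q+p}}p\sqrt{\tau_q(Y)}.$$

(c) If $G$ is an $n\times m$ standard Gaussian matrix, $Y\succeq0$ and $\tau_{2m}(Y)>0$, then
$$\mathbb E\sqrt{\tau_{2m}(Y)/\lambda_{\min}(G'YG)}\le C.$$

*Proof.* (a) For a unit vector $y$, the quantity $\|Z^\dagger y\|^{-2}$ is the squared distance from $Z'y$ to $Z'(y^\perp)$. Conditionally on that subspace, it is a noncentral chi-square variable, stochastically at least $\chi^2_{p+1}$. Now take $y$ standard Gaussian and independent of $Z$. This gives
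$$\mathbb E\|Z^\dagger\|^p\;\mathbb E\chi_1^p\le\mathbb E\|Z^\dagger y\|^p\le\mathbb E\chi_N^p\;\mathbb E\chi_{p+1}^{-p}.$$
The first claim follows from
$$\mathbb E\chi_N^p\le(N+p)^{p/2},\qquad \big(\mathbb E\chi_{p+1}^{-p}\big)^{-1}=\mathbb E\chi_1^p\ge(cp)^{p/2}.$$

For the second claim, regress the first row on the others, with coefficient vector $\beta$. The squared residual is $\chi^2_{p+1}$ and is independent of $\beta$. Given the other rows, $\beta$ is centered Gaussian with covariance the inverse of their Gram matrix. Hence $\|\beta\|^2$ is distributed as a ratio $\chi^2_{N-1}/\chi^2_{p+2}$ of independent variables, and
$$\mathbb E(1+\|\beta\|^2)^{-1}=\frac{p+2}{N+p+1}.$$
Use $(1,-\beta)$ in the Rayleigh quotient of $ZZ'$.

(c) Diagonalize $Y$ and divide the rows of $G$ into consecutive blocks of size $2m$, discarding any incomplete block. Let $s_j$ be the least singular value of block $j$. Then
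$$\lambda_{\min}(G'YG)\ge\sum_{j\ge1}\lambda_{2mj}(Y)s_j^2,\qquad \tau_{2m}(Y)\le2m\sum_{j\ge1}\lambda_{2mj}(Y).$$
By convexity of $t^{-1/2}$, the variable in (c) is at most a fixed convex combination of the variables $\sqrt{2m}/s_j$. Apply (a). ∎

Define
$$t_j=\operatorname{tr}(H/S_j),\qquad t_j^+=\operatorname{tr}(H_+/S_j).$$
Both sequences are nonincreasing, and $t_j^+\ge t_j\ge\delta(n-j)$. The next proof uses Barvinok's method for logarithms of random determinants [13].

**Lemma 4.** Under Assumption 1, for $d\le n$,
$$\sum_{j<d}\mathbb E\log(t_j^+/t_j)\le4d.$$

*Proof.* Let $c_0=-\mathbb E\log\chi_1^2<1.28$. For nonzero $Y\succeq0$ and standard Gaussian $g$, concavity gives
$$\log\operatorname{tr}Y-c_0\le\mathbb E\log(g'Yg)\le\log\operatorname{tr}Y. \tag{6}$$
Put $\Phi=[g_1\cdots g_d]$ and $\Delta(Y)=\det(\Phi'Y\Phi)$. Gram–Schmidt and Cauchy–Binet give, respectively,
$$\Delta(Y)=\prod_{j<d}g_{j+1}'(Y/S_j)g_{j+1},\qquad \mathbb E\Delta(Y)=d!\sum_{|J|=d}\det Y_{JJ}.$$
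By (6), Jensen's inequality and Lemma 2,
$$\sum_{j<d}\mathbb E\log t_j^+\le\mathbb E\log\Delta(H_+)+c_0d\le\log\mathbb E\Delta(H)+(c_0+\log4)d.$$
The conditional expectation $\mathbb E[\Delta(H)\mid g_1,\dots,g_j]$ is a nonnegative quadratic form in $g_j$. Applying (6) for $j=d,\dots,1$ therefore gives the second inequality in
$$\sum_{j<d}\mathbb E\log t_j\ge\mathbb E\log\Delta(H)\ge\log\mathbb E\Delta(H)-c_0d.$$
Subtract, and use $2c_0+\log4<4$. ∎

### 2.3 Main Results: Lower Bound

**Theorem 1.** Let $0<\alpha<1$, $6\Lambda\le K\le n/6$ and $0<\epsilon<1$. There is a symmetric stochastic matrix $P$ with positive entries such that, for $A=\alpha P$ and uniform $\xi$,
$$\Pr\{\kappa(S_k)\ge c_\epsilon\Psi\}\ge1-\epsilon\qquad\text{for every }k\in[K,2K).$$

*Proof.* We always have $\Psi\le2\delta^{-1/2}$ and $\kappa\ge1$. So we may assume $\delta\le1/4$.

*The chains.* Choose $j\le n/2$ disjoint pairs of states. Let $P_0$ switch the two states of pair $i$ with probability $p_i$ and fix all unpaired states. Put
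$$P=(1-\eta)P_0+\eta\mathbf 1\mathbf 1'/n$$
with $\eta>0$ small. The difference vector of each pair is an eigenvector. By choosing the $p_i$, we can give $L$ any $j$ eigenvalues $\ell_i\in[2\delta,1]$, with all its other eigenvalues in $[\delta,2\delta]$.

Let $a$ be a positive integer, to be fixed below in terms of $\epsilon$.

*Case 1: $\log\Gamma<14a$.* Take $j=\lceil n\delta\rceil$ and $\ell_1=\dots=\ell_j=1$. Given $g_1$, the space $S_k\cap g_1^\perp$ is uniform in $g_1^\perp$. Lemma 1(c), with $x=g_1$, therefore gives
$$\kappa(S_k)^{-2}\le\frac{(g_1'Lg_1)^2}{\|g_1\|^2\|Lg_1\|^2}+\zeta,$$
where $\zeta\ge0$ and $\mathbb E\zeta\le(k-1)/(n-1)$.

Here $\mathbb E\,g_1'Lg_1\le3j$, the variable $\|g_1\|^2$ is $\chi_n^2$, and $\|Lg_1\|^2$ dominates a $\chi_j^2$ variable. With probability at least $1-\epsilon$, it follows that
$$\kappa(S_k)^{-2}\le C_\epsilon(j+K)/n\le C_\epsilon(\delta+K/n).$$
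Since $\Lambda\le1+14a$, this is the assertion.

*Case 2: $\log\Gamma\ge14a$.* Take
$$m=\lceil6K/\log\Gamma\rceil,\qquad j=3K,\qquad \ell_i=e^{-i/m}.$$
Then $2\le m\le7K/\log\Gamma$, so $am\le K/2$. Moreover,
$$\ell_{3K}\ge\Gamma^{-1/2}\ge2\delta,\qquad 2n\delta=2K/\Gamma\le m\ell_{3K}.$$
Thus the chain exists, and $\tau_{k-m}(L)\le(e+1)m\ell_k$. Lemma 3(b), with $q=k-m$ and $p=m$, gives
$$\mathbb E\sqrt{\|L/S_k\|}\le C\sqrt{k\ell_k/m}. \tag{7}$$

Work in the eigenbasis of $L$. Let $Z$ consist of the first $N=k-am\ge k/2$ rows of $\Phi=[g_1\cdots g_k]$. Let $x$ be a unit left singular vector for $s_{\min}(Z)$, extended by zeros to $\Re^n$. Up to sign, $x$ is uniform on the unit sphere of the first $N$ coordinates. Hence
$$\mathbb E\,x'L^{-1}x=\frac1N\sum_{i\le N}e^{i/m}\le\frac{4me^{-a}}{k\ell_k}. \tag{8}$$
Lemma 3(a) also gives
$$\mathbb E\|\Phi'x\|^2\le6(am)^2/k,\qquad \mathbb E\|\Phi^\dagger\|\le C/\sqrt n. \tag{9}$$
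By Markov's inequality, with probability at least $1-\epsilon$, each of the four variables in (7)–(9) is at most $4/\epsilon$ times its stated bound. Assume this event.

Since $L$ is symmetric, $Q$ is the $L$-orthogonal projection on $S_k$. Therefore
$$|x'(x-Qx)|^2\le(x'L^{-1}x)\,\|L/S_k\|\le C\epsilon^{-3}e^{-a}.$$
Fix $a$ so that the right side is at most $1/4$. Then
$$\tfrac12\le x'Qx=(\Phi'x)'\Phi^\dagger Qx\le C_\epsilon\frac m{\sqrt{nk}}\|Q\|.$$
Thus $\kappa(S_k)\ge c_\epsilon\sqrt{n/K}\log\Gamma$, and $\log\Gamma\ge\Lambda/2$. ∎

**Notes.**

- Since (2) is exact, Theorem 1 limits every bound of the form (1) that holds for all $b$, whatever information about $A$, $\xi$ and $S$ it uses.
- The chain is fixed before the subspace is drawn, and it serves for all dimensions in $[K,2K)$.

### 2.4 Main Results: Matching Upper Bound

**Theorem 2.** Let Assumption 1 hold and $6\Lambda\le K\le n/6$. Let $k$ be uniform on the integers in $[K,2K)$, independently of the $g_j$. Then
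$$\mathbb E\log^+\frac{\kappa(S_k)}\Psi\le C.$$
In particular, $\kappa(S_k)\le C_\epsilon\Psi$ with probability at least $1-\epsilon$.

*Proof.* For $\Gamma\le1$, this follows from (1). Assume $\Gamma>1$, so that $\Psi=\Lambda\sqrt{n/K}$.

Call a nonnegative random variable $X$ *controlled* if $\mathbb E\log^+X\le C$. A product of a bounded number of controlled variables is controlled, without any independence assumption. The condition $\mathbb E\sqrt X\le C$ is sufficient. For example, with $\Phi=[g_1\cdots g_k]$, the standard estimate $\mathbb E\|\Phi\|\le2\sqrt n$ shows that $\|\Phi\|^2/n$ is controlled.

*Case 1: $\operatorname{tr}H\ge16K$.* Lemma 1(b) with $z=0$, together with $H_+\preceq2I$, gives
$$\kappa(S_k)^2\le\frac{2\|\Phi\|^2}{\lambda_{\min}(\Phi'H\Phi)}.$$
Also $\tau_{2k}(H)\ge\operatorname{tr}H-4k\ge\frac12\operatorname{tr}H$. By Lemma 3(c), the variable $\kappa(S_k)^2\operatorname{tr}H/n$ is controlled. This suffices.

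*Case 2: $\operatorname{tr}H<16K$.* Let $m=\lfloor K/(3\Lambda)\rfloor$. Then
$$m\ge2,\qquad m\ge K/(6\Lambda),\qquad 0\le k-3m<k+3m<3K.$$
Write $Q=\Phi R$, and let $J$ consist of the last $m$ indices in $\{1,\dots,k\}$. Define
$$Y=H/S_{k-m},\qquad U=\|H_+/S_{k-m}\|,\qquad V=\lambda_{\min}(\Phi_J'Y\Phi_J),\qquad \tau=\tau_{2m}(Y).$$
Here $\Phi_J$ contains the columns indexed by $J$. We have $\tau>0$ because $Y$ has rank $n-k+m>2m$.

Given $x$, choose $z\in S_{k-m}$ to minimize $\|x-z\|_{H_+}$. The vectors $Qx-z$ and $Qx$ have the same last $m$ coefficients. By Lemma 1(b),
$$V\|(Rx)_J\|^2\le\|Qx-z\|_H^2\le U\|x\|^2. \tag{10}$$

Let $u$ be a unit left singular vector for the largest singular value of $R$, chosen uniformly among such vectors. Replacing $\Phi$ by $\Phi O$, with $O$ orthogonal, preserves its law and replaces $R$ by $O'R$. Thus $u$ is uniform on the unit sphere of $\Re^k$. Applying (10) to the corresponding right singular vector gives
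$$\|R\|^2\|u_J\|^2\le U/V.$$
Consequently,
$$\frac{m^2\kappa(S_k)^2}{nk}\le\frac{\|\Phi\|^2}n\cdot\frac m{k\|u_J\|^2}\cdot\frac{mU}{t^+_{k-3m}}\cdot\frac{t^+_{k-3m}}{t_{k-3m}}\cdot\frac{t_{k-3m}}{t_{k+3m}}\cdot\frac{t_{k+3m}}\tau\cdot\frac\tau V. \tag{11}$$
We check that all seven factors are controlled.

1. The first was treated above.
2. For fixed $k$, we have $\mathbb E\|u_J\|^{-1}=\mathbb E\chi_m^{-1}/\mathbb E\chi_k^{-1}\le C\sqrt{k/m}$.
3. Condition on $S_{k-3m}$. Apply the second inequality of Lemma 3(b) to $H_+/S_{k-3m}$ with $q=p=m$. The $(m+1)$st eigenvalue of this matrix is at most $t^+_{k-3m}/m$.
4. This ratio is at least one. Lemma 4 with $d=2K$ bounds its expected logarithm, averaged over $k$, by $8$.
5. This ratio is also at least one. Since $t_0<16K$ and $t_{3K}\ge\delta n/2$, telescoping gives
$$\frac1K\sum_{k=K}^{2K-1}\log\frac{t_{k-3m}}{t_{k+3m}}\le\frac{6m}K\log\frac{t_0}{t_{3K}}\le\frac{2\log(32\Gamma)}\Lambda\le7.$$
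6. Condition on $S_{k-m}$. Apply the first inequality of Lemma 3(b) to $Y$ with $q=p=2m$.
7. Condition on $S_{k-m}$ and apply Lemma 3(c).

Finally, $nk/m^2\le72\Psi^2$, so (11) proves the first assertion. The second follows from Markov's inequality. ∎

**Notes.**

- Irreducibility, reversibility and spectral gaps play no role.
- Averaging over $k$ is needed only for factors 4 and 5.
- Case 1 shows more. If $\operatorname{tr}(I-A)\ge16K$, the typical factor is $O\big(\sqrt{n/\operatorname{tr}(I-A)}\big)$ at each $k\in[K,2K)$.

### 2.5 Perturbations of Arbitrary Subspaces

Lemma 2 also applies near any prescribed subspace, in the manner of smoothed analysis [11].

**Theorem 3.** Let Assumption 1 hold, put $\Lambda_0=1+\log(1/\delta)$, and suppose $6\Lambda_0\le K\le n/6$. For each $k\in[K,2K)$, let $\Phi_k^0$ be any fixed matrix with $k$ columns that are orthonormal in the $\xi$-inner product. For $0<\nu\le1$, let $\tilde S_k$ be the range of
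$$\Phi=\Phi_k^0+\nu n^{-1/2}[g_1\cdots g_k].$$
If $k$ is independent and uniform in $[K,2K)$, then
$$\exp\big(\mathbb E\log\kappa(\tilde S_k)\big)\le C\Big(\frac{n\Lambda_0}{K\nu}\Big)^2.$$

*Proof.* Put $m=\lfloor K/(3\Lambda_0)\rfloor$. Let the orthonormal columns of $W_1$ be the leading $k-m$ eigenvectors of $H_+$. Let those of $W_2$ be the leading $k+m$ eigenvectors of $H$. Set
$$M_i=\|\Phi\|\,\|(W_i'\Phi)^\dagger\|\ge1.$$
Lemma 3(a), the bound $\mathbb E\|\Phi\|\le3$ and Jensen's inequality give
$$\mathbb E\log M_i\le\log\frac{C\sqrt{nK}}{\nu m}. \tag{12}$$

For a unit vector $x$, take $z=\Phi(W_1'\Phi)^\dagger W_1'x$. Then $\|z\|\le M_1$ and $W_1'(x-z)=0$, so
$$\|x-z\|_{H_+}\le2M_1\sqrt{\lambda_{k-m+1}(H_+)}.$$
Every $v\in\tilde S_k$ satisfies
$$\|v\|\le M_2\|W_2'v\|\le M_2\|v\|_H/\sqrt{\lambda_{k+m}(H)}.$$
Applying this to $v=Qx-z$ and using Lemma 1(b), we obtain
$$\kappa(\tilde S_k)\le3M_1M_2\sqrt{\lambda_{k-m+1}(H_+)/\lambda_{k+m}(H)}. \tag{13}$$

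The sum of the principal minors of order $d$ is the $d$th elementary symmetric function of the eigenvalues. Lemma 2 therefore gives
$$\prod_{j\le d}\frac{\lambda_j(H_+)}{\lambda_j(H)}\le4^d\binom nd,$$
and each ratio in this product is at least one. Taking $d=2K$ and then telescoping,
$$\mathbb E\log\frac{\lambda_{k-m+1}(H_+)}{\lambda_{k+m}(H)}\le2\log\frac{2en}K+\frac{2m}K\log\frac2\delta\le2\log\frac{2en}K+1.$$
Combine this with (12) and (13). ∎

**Note.** Theorem 3 concerns the amplification factor only. Perturbing a subspace also changes its distance from $x^*$.

## 3. MDP Applications and Comparisons of Bounds

### 3.1 Policy Evaluation with TD(λ)

For a discount factor $\gamma\in(0,1)$ and $\lambda\in[0,1)$, the TD($\lambda$) equation has
$$A=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}.$$
If $\xi$ is invariant for $P$, Assumption 1 holds with
$$\alpha=\frac{(1-\lambda)\gamma}{1-\lambda\gamma},\qquad \delta=\frac{1-\gamma}{1-\lambda\gamma}.$$
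So Theorems 2 and 3 apply.

Theorem 1 also holds for every such $\lambda$. An eigenvalue $z$ of $P$ becomes the eigenvalue $(1-\gamma z)/(1-\lambda\gamma z)$ of $L$. This decreases continuously from $1$ to $\delta$ on $[0,1]$. The paired chains therefore realize all the spectra used in the proof.

### 3.2 Standard Bound vs. Theorem 2

Theorem 2 uses a random subspace, a random dimension and a nonnegative matrix. If any one of these is removed, the standard bound cannot be improved.

**Proposition 1.** Fix $\alpha\in(0,1)$ and let $\xi$ be uniform.

(a) For even $n$, there are a permutation matrix $P$ and nested subspaces of dimensions $1,\dots,n/2$, each with $\kappa=(1-\alpha^2)^{-1/2}$ for $A=\alpha P$.

(b) Let $n\to\infty$ and $k/n\to\rho\in(0,1/2)$, with $\delta<8\rho(1-\rho)$. There are permutation matrices $P$, depending on $n$ and $k$, such that for $A=\alpha P$,
$$\kappa(S_k)\to(1-\alpha^2)^{-1/2}\quad\text{in probability}.$$

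(c) For even $n$, there is a real matrix $A$ with $\|A\|=\alpha$ such that every subspace of odd dimension has $\kappa=(1-\alpha^2)^{-1/2}$. Moreover, for every $1\le k<n$,
$$\mathbb E\,\kappa(S_k)^{-2}\le1-\alpha^2+\frac1{n-k+1}.$$

*Proof.* For (a) and (b), let $P$ exchange some disjoint pairs of states and fix the rest. Let $E$ project on its eigenspace for $-1$. Then $L=\delta I+2\alpha E$. If a unit vector $x\in S$ satisfies $\Pi Ex=\theta x$, Lemma 1(c) gives
$$\kappa(S)\ge\frac{\sqrt{\delta^2+4\alpha\theta}}{\delta+2\alpha\theta}. \tag{14}$$
At $\theta=\delta/2$, the right side equals the constant in (1).

For (a), pair all the states. On each pair choose a unit vector $x$ with $\|Ex\|^2=\delta/2$, and take successive spans.

For (b), use exactly $k$ pairs. We use Wachter's theorem [14] in the following form. Let $E$ be a fixed orthogonal projection of rank $k$, and let $S$ be a uniform $k$-dimensional subspace, with $k/n\to\rho\in(0,1/2)$. Then the empirical eigenvalue distribution of $\Pi E$ on $S$ converges in probability to a law with support $[0,4\rho(1-\rho)]$. Hence some eigenvalue tends to $\delta/2$ in probability, and (14) and (1) give the claim.

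For (c), choose $\Omega$ with $\Omega'=-\Omega$ and $\Omega^2=-I$. Put
$$A=\alpha\big(\alpha I+\sqrt{1-\alpha^2}\,\Omega\big).$$
For a unit vector $x\in S$, Lemma 1(c) gives
$$\kappa(S)^{-2}\le1-\alpha^2+\alpha^2\|\Pi\Omega x\|^2.$$
If $S$ has odd dimension, the skew-symmetric map $\Pi\Omega$ on $S$ has a null vector. This proves both claims in odd dimension.

For even $k$, take such a unit null vector $x$ for $S_{k-1}$. Then $\Omega x\perp S_{k-1}$. The last orthonormal basis vector of $S_k$ is uniform in $S_{k-1}^\perp$, so $\mathbb E\|\Pi\Omega x\|^2=1/(n-k+1)$. ∎

**Notes.**

- The numerical comparisons in [1] use $k/n=1/4$. At this ratio, part (b) holds for every $\alpha$.
- By part (c), no argument based only on the contraction property can prove Theorem 2.

## 4. Discussion

For subspaces drawn as in Section 1.2, with dimension uniform in $[K,2K)$ and $6\Lambda\le K\le n/6$, the worst case over Markov chains is now known up to constants.

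- When $K\le(1-\alpha)n$, the standard bound has the right order even for generic subspaces.
- When $K\ge(1-\alpha)n$, the right order is $\sqrt{n/K}\,(1+\log\Gamma)$.
- Reversible chains attain both orders. Nonreversible chains are no worse, although general contractions can be much worse.

The results do not cover exploration weights that violate Assumption 1. We have not optimized the absolute constants, and we do not know whether the squared logarithm in Theorem 3 can be replaced by a single logarithm.
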